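# Optimal Linear Rate and Optimal Oracle Complexity Are Incompatible for Horizon-Free Distributed Stochastic Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking with batch sizes $q^{-2k}$ solves smooth strongly convex stochastic problems over a network in $\mathcal O(\ln(1/\epsilon))$ rounds with $\mathcal O(1/\epsilon^2)$ sampled gradients, provided that $q$ strictly exceeds a noiseless contraction factor. We show that no choice of algorithm removes this proviso. Fix a connected graph with at least two agents and a condition number $\kappa>1$, and let $\rho$ be the best linear rate per round without sampling noise. Errors are taken in the worst case over all dimensions and all unbiased oracles with a given variance bound. Every randomized protocol that draws at most $S(t)$ samples per agent by round $t$ has error $\Omega\big(\rho^k(1+\sum_{t\le k}\rho^{-2t}/S(t))^{1/2}\big)$ after $k$ rounds, even with unrestricted messages and local computation. A single protocol can therefore combine a rate $q$ with $\mathcal O(q^{-2k})$ samples only if $q>\rho$, and every such $q<1$ is attainable. On complete graphs with an even number of agents, an explicit algorithm matches the lower bound up to a constant for every sampling budget.

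## I. Introduction

Increasing the batch size is a standard way to carry linear convergence over to stochastic problems [2], [3]. Lei, Yi, Chen and Hong [1] applied it to gradient tracking, with batch sizes $\lceil q^{-2k}\rceil$. Their bounds have two regimes, separated by the spectral radius of a comparison matrix. Above this threshold the oracle complexity is $\mathcal O(1/\epsilon^2)$, but the rate is only $q$. Below it the noiseless rate bound is kept, but the oracle bound has a larger exponent. The threshold itself is not treated.

This paper asks whether a better algorithm could have both advantages. We call a protocol *horizon-free* if, like that of [1], it is not tuned to a target accuracy. All guarantees below are uniform over the dimension and over unbiased oracles with a given variance bound. The contributions are as follows.

- On every connected graph we prove a lower bound that depends on the entire sampling budget. The threshold of [1] can be lowered to the optimal noiseless rate $\rho$, but the endpoint cannot be included. Even $\mathcal O(\epsilon^{-2}\ln(1/\epsilon))$ samples are too few to keep the rate $\rho$.
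- A horizon-free protocol with oracle complexity $A/\epsilon^2$ asymptotically needs at least $1+c/A$ times the noiseless number of rounds, where $c>0$ depends only on the graph, the condition number and the noise level. If $\epsilon$ is known in advance, a factor $1+o(1)$ suffices with $\mathcal O(1/\epsilon^2)$ samples.
- On complete graphs of even order we determine the minimax error for every budget, and the excess number of rounds, up to constants.

*Literature review on sampling rates and lower bounds.* Besides [1], the closest work is that of Pasupathy, Glynn, Ghosh and Hashemi [3], who relate efficient sample growth to the speed of a given recursion. Trade-offs between rate and noise amplification are known for two-step momentum methods [4]. These results concern prescribed families of algorithms. Noiseless communication lower bounds appear in [5], [6]. The stochastic lower bounds of [7], [8] take a constant number of calls per round, and recent decentralized methods [9], [10] attain the accelerated and statistical terms up to logarithmic factors. Duchi, Ruan and Yun [11] bound the number of adaptive batches using nested perturbations hidden by noise, an idea related to our construction.

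Adding the usual noiseless and statistical lower bounds gives a squared error of order $\rho^{2k}+1/S(k)$, which would permit both advantages at once. We show that every earlier round contributes a further term. To our knowledge, this accumulation has not been proved for arbitrary algorithms. The proof is a reduction and does not require the value of $\rho$.

Section II gives the model and the algorithm, and Section III proves the rate and complexity bounds. Section IV works out an example, and Section V concludes.

*Notations.* Norms are Euclidean, balls are centered at the origin, and $\bar y=\frac1n\sum_i y_i$. We write $\delta(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\delta=\delta(\kappa)$.

## II. Problem Statement and Algorithm Design

### A. Problem Formulation

Agents $1,\dots,n$ seek the minimizer $x^*$ of $F=\frac1n\sum_i f_i$ on $\mathbb R^d$.

**Assumption 1.** The communication graph $\mathcal G$ is undirected and connected, with $n\ge2$ nodes and diameter $D$.

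**Assumption 2.** Each $f_i$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient with $\kappa>1$, and satisfies $\|\nabla f_i(0)\|\le1$.

The two unit constants fix the scales of $x$ and $f_i$. They imply $\|x^*\|\le1$.

**Assumption 3.** A call by agent $i$ at $x$ returns, using fresh randomness, a vector $g$ with $\mathbb E g=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\nu^2$, where $\nu>0$.

These are the only properties of the oracle used in [1]. We do not require $g$ to be the gradient of a sample function.

A *protocol* runs in phases $k=0,1,\dots$. Within a phase, each agent makes adaptive oracle calls and arbitrary computations, and then outputs $x_i(k)$. Consecutive phases are separated by one round, in which neighbors exchange arbitrary messages. The agents know $\mathcal G,\kappa,\nu,d$ and share randomness.

A *budget* is a nondecreasing sequence of positive integers $S(k)$, independent of $d$. Each agent may make at most $S(k)$ calls in phases $0,\dots,k$. The error is

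$$e(k)=\sup\ \max_i\ \mathbb E\|x_i(k)-x^*\|,$$

where the supremum is over all dimensions and all instances satisfying Assumptions 2 and 3. The algorithm of [1] is such a protocol.

For the noiseless benchmark, gradients are available to arbitrarily high fixed precision. A *$\tau$-oracle* for $f$ is a Borel map $G$ with $\|G(x)-\nabla f(x)\|\le\tau$ for all $x$. Define

$$m(k)=\inf_{Q\in\mathbb N,\ \tau>0}\ \sup_d\ \inf\ \sup\ \mathbb E\|x_1(k)-x^*\|,\qquad \rho=\limsup_{k\to\infty}m(k)^{1/k}.$$

The inner infimum is over protocols with at most $Q$ calls per agent. The inner supremum is over functions satisfying Assumption 2 and their $\tau$-oracles. Theorem 1 will show that $\rho$ is also the infimum of the linear rates of stochastic protocols with unrestricted budgets.

### B. A Stochastic Splitting Algorithm with Error Feedback

On complete graphs we use Peaceman–Rachford splitting [12], whose contraction factor $\delta$ is known [13]. Solving its local subproblems by stochastic gradient descent (SGD) can leave a bias as large as the standard deviation, which is too much for a sharp bound. Multilevel debiasing [14] costs logarithmic factors. We instead use error feedback [15], with geometrically decreasing weights and batch sizes.

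Let $\omega=\sqrt\kappa$ and $R=1+(1+\kappa)/\omega$. The integer $M_0$ is fixed in Lemma 4.

> **Algorithm 1.**
>
> *Initialization:* $y_i=0$ for all $i$.
>
> In phase $k$, agent $i$ sets $x_i(k)=\bar y$, using the values last exchanged. It then either idles or takes a step with a prescribed allowance of $N$ calls. If $N<4M_0$, the step sets $y_i=0$. Otherwise:
>
> 1. Let $z$ be the projection of $2\bar y-y_i$ onto the ball of radius $R$. Set $J=\lfloor\log_2(N/(2M_0))\rfloor$ and $\Delta_0=0$.
> 2. For $j=1,\dots,J$, set $M_j=2^{J-j}M_0$ and $\zeta_j=z-4\Delta_{j-1}$. Obtain $u_j$ by $M_j$ iterations of SGD, started at $0$, on $f_i+\frac\omega2\|\cdot-\zeta_j\|^2$. Let $g_j$ be the mean of $M_j$ fresh samples at $u_j$, and set $\Delta_j=u_j+g_j/\omega-\zeta_j$.
> 3. Set $y_i=\sum_{j=1}^J w_j(u_j-g_j/\omega)$, where $w_j\propto4^{-j}$ and $\sum_jw_j=1$.
>
> The agents exchange the $y_i$ in the next round.

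A step uses $2\sum_jM_j\le N$ calls, and each message is one vector. The allowances are chosen in Theorem 2.

## III. Convergence Analysis

Assumptions 1–3 hold throughout. Unless stated otherwise, constants depend only on $\mathcal G,\kappa,\nu$.

### A. Preliminary Lemmas

The proofs of the following lemmas are in the Appendix.

**Lemma 1.** Let $\kappa'=1+2\lfloor n/2\rfloor(\kappa-1)/n$. Then $0<\delta(\kappa')\le\rho\le(1-1/\kappa)^{1/D}<1$.

The next lemma is the main construction. Put $S(-1)=0$ and $\sigma_t=(1+nS(t)/\nu^2)^{-1/2}$.

**Lemma 2.** There is $c_1=c_1(\kappa)>0$ with the following property. Let $T\subseteq\{-1,\dots,k\}$ satisfy $\sigma_{t'}\le\sigma_t/2$ for all $t<t'$ in $T$. Then every protocol with budget $S$ has

$$e(k)^2\ge c_1\sum_{t\in T}\sigma_t^2\,m(k-t)^2. \tag{1}$$

The instance contains an unknown Gaussian location $b$, which the network cannot approach to within a small multiple of $\sigma_t$ by phase $t$. A hard noiseless problem of size proportional to $\sigma_t$ is visible only within that distance of $b$. The agents thus have at most $k-t$ rounds to work on it. The problems for different $t$ occupy orthogonal subspaces, so their squared errors add.

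**Lemma 3.** Let $\theta>\kappa m(k)$. There is $H$, depending also on $k$ and $\theta$, with the following property. Given a common point $u$ and an integer $M\ge1$, the agents can use $k+2D$ rounds and at most $HM$ calls each to agree on a point $u^+$ with

$$\mathbb E\|u^+-x^*\|\le\theta\|u-x^*\|+H/\sqrt M. \tag{2}$$

Finally, put $z_i^*=x^*+\nabla f_i(x^*)/\omega$ and $y_i^*=x^*-\nabla f_i(x^*)/\omega$. Both have norm at most $R$.

**Lemma 4.** There are $M_0$ and $C_1$ such that a step of Algorithm 1 with allowance $N\ge0$ satisfies, conditionally on the past,

$$\mathbb E\|y_i-y_i^*\|^2\le\delta^2\|z-z_i^*\|^2+\frac{C_1}{N+1}.$$

### B. Linear Convergence Rate Analysis

For a budget $S$, define

$$W(k)=1+\sum_{t=0}^k\frac{\rho^{-2t}}{S(t)},\qquad W(-1)=1.$$

**Theorem 1.** Suppose Assumptions 1–3 hold.

(i) There is $c_0>0$ such that every protocol with any budget $S$ satisfies

$$e(k)^2\ge c_0\,\rho^{2k}W(k)\qquad\text{for all }k\ge0. \tag{3}$$

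(ii) For $q\in(0,1)$, a protocol with $S(k)=\mathcal O(q^{-2k})$ and $e(k)=\mathcal O(q^k)$ exists if and only if $q>\rho$. The implied constants may depend on $q$.

**Proof.** Suppose that $q\in(0,1)$ and $\kappa m(j)<q^\ell$ for some $j$, where $\ell=j+2D$. Choose $\theta$ strictly between these two numbers. Apply Lemma 3 repeatedly from $u=0$, with $M=\lceil q^{-2\ell s}\rceil$ in stage $s$, and always output the latest common point. By (2), the mean error after $s$ stages is $\mathcal O(q^{\ell s})$. Hence this protocol has

$$S(k)=\mathcal O(q^{-2k}),\qquad e(k)=\mathcal O(q^k). \tag{4}$$

Every $q>\rho$ meets the hypothesis for large $j$, which proves sufficiency in (ii).

Lemma 2 with $T=\{-1\}$ shows that (4) forces $m(k)=\mathcal O(q^k)$, and so $q\ge\rho$. Thus no $q<\rho$ meets the hypothesis, which gives

$$m(j)\ge\rho^{j+2D}/\kappa\qquad\text{for all }j. \tag{5}$$

To prove (i), set $t_1=k$. Let $t_{a+1}$ be the largest $t\in[-1,t_a)$ with $\sigma_t\ge2\sigma_{t_a}$, stopping when there is none. The resulting set $T$ is admissible in Lemma 2.

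Assign each $t\in\{-1,\dots,k\}$ to the smallest $t_a\ge t$. Then $\sigma_t\le2\sigma_{t_a}$, so

$$\sum_{t=-1}^k\sigma_t^2\rho^{-2t}\le\frac4{1-\rho^2}\sum_{t\in T}\sigma_t^2\rho^{-2t}.$$

We have $\sigma_{-1}=1$, and $\sigma_t^2\ge1/((1+n/\nu^2)S(t))$ for $t\ge0$. Combining these facts with (1) and (5) gives (3).

If $q<\rho$, then (4) contradicts (3). If $q=\rho$ and $S(k)=\mathcal O(\rho^{-2k})$, then $W(k)=\Omega(k)$, so $e(k)=\Omega(\sqrt k\,\rho^k)$. This proves necessity in (ii). $\square$

**Theorem 2.** Suppose in addition that $\mathcal G$ is complete and $n$ is even. Then $\rho=\delta$. There is $C_0\ge1$ such that, for every budget $S$, Algorithm 1 with suitable allowances obeys $S$ and satisfies

$$e(k)^2\le C_0\,\rho^{2k}W(k)\qquad\text{for all }k\ge0.$$

**Proof.** Let $U(k)=\frac1n\sum_i\mathbb E\|y_i-y_i^*\|^2$ at the end of phase $k$, so that $U(-1)\le R^2$. Since $\bar y^*=x^*$, we have $\mathbb E\|x_i(k)-x^*\|^2\le U(k-1)$.

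The map $(y_i)_i\mapsto(2\bar y-y_i)_i$ is an isometry taking $y^*$ to $z^*$, and the projection does not increase the distance to $z_i^*$. By Lemma 4, a step therefore changes $U$ to at most $\delta^2U+C_1/(N+1)$. Idling leaves $U$ unchanged.

Divide time into epochs $\{k:2^a\le S(k)<2^{a+1}\}$, and give epoch $a$ a total allowance $M=2^{a-1}$. This obeys the budget, and $1/M\le4/S(k)$ within the epoch.

Consider an epoch of length $\ell\in[1,\infty]$ that begins with a known bound $U\le V$. Let

$$h=\min\big\{\ell,\ \min\{j\ge0:\delta^{2j}V\le1/M\}\big\}.$$

In its $j$th phase, take a step with allowance $\lfloor(1-\delta)\delta^{h-j}M\rfloor$ if $j\le h$, and idle otherwise. These allowances sum to at most $M$. With $C_2=C_1/(1-\delta)^2$, the bound after $j\le h$ phases is

$$U\le\delta^{2j}V+C_2\,\delta^{j-h}/M.$$

For $j<h$ we have $1/M<\delta^{2h-2}V$, so $U\le(1+C_2/\delta)\delta^{2j}V$. For $h\le j\le\ell$, the definition of $h$ gives $U\le\delta^{2j}V+(1+C_2)/M$. We use this last bound, at $j=\ell$, as the next epoch's $V$. Thus the factor $1+C_2/\delta$ does not compound across epochs, and induction gives

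$$U(k)\le\Big(1+\frac{C_2}\delta\Big)\Big(\delta^{2k+2}R^2+4(1+C_2)\sum_{t=0}^k\frac{\delta^{2(k-t)}}{S(t)}\Big).$$

This is the claimed estimate with $\delta$ in place of $\rho$. A rapidly growing budget gives $e(k)=\mathcal O(\delta^k)$, so $\rho\le\delta$ by (3). Lemma 1 gives $\rho\ge\delta$. $\square$

**Remark 1.** On every graph, keeping the rate $e(k)=\mathcal O(\rho^k)$ requires

$$\sum_{t\ge0}\frac{\rho^{-2t}}{S(t)}<\infty.$$

In particular, $S(k)=\mathcal O(k\rho^{-2k})$ is insufficient. In the setting of Theorem 2, summability is also sufficient.

If $q>\rho$ and $S(k)q^{2k}$ has a finite positive limit, then (3) gives $\liminf_k S(k)e(k)^2\ge c_0/(1-\rho^2/q^2)$. The oracle bound of [1] has a double pole at its threshold. Every family of protocols has at least a simple pole at $\rho$, and Theorem 2 attains this order on its graphs.

### C. Complexity Analysis

Let $K(\epsilon)=\min\{k:e(k)\le\epsilon\}$ be the number of rounds needed for accuracy $\epsilon\in(0,1)$. Let $O(\epsilon)=S(K(\epsilon))$ be the oracle complexity. Put

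$$K^*(\epsilon)=\frac{\ln(1/\epsilon)}{\ln(1/\rho)}.$$

By (5), $m(k)^{1/k}\to\rho$, so the noiseless problem takes $(1+o(1))K^*(\epsilon)$ rounds.

**Theorem 3.** Suppose Assumptions 1–3 hold. There are $c,C>0$ for which the following statements hold.

(i) Every protocol with $K(\epsilon)<\infty$ satisfies

$$K(\epsilon)\ge K^*(\epsilon)+c\int_\epsilon^1\frac{ds}{s^3\,O(s)}-C. \tag{6}$$

(ii) As $\epsilon\to0$, protocols tuned to $\epsilon$ achieve $O(\epsilon)\le C/\epsilon^2$ and $K(\epsilon)\le(1+o(1))K^*(\epsilon)$.

(iii) Let $\mathcal G$ be complete with $n$ even, and let $A:(0,1]\to[2/(1-\rho^2),\infty)$ be nonincreasing. Then one protocol achieves, for all $\epsilon\in(0,1)$,

$$O(\epsilon)\le\frac{C A(\epsilon)}{\epsilon^2},\qquad K(\epsilon)\le K^*(\epsilon)+C\int_\epsilon^1\frac{ds}{sA(s)}+C.$$

**Proof.** *Part (i).* If $K(s)=k$, then $s^2\ge c_0\rho^{2k}W(k)$ by (3). Such values of $s$ contribute at most

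$$\frac1{2c_0\rho^{2k}W(k)S(k)}=\frac{W(k)-W(k-1)}{2c_0W(k)}\le\frac1{2c_0}\ln\frac{W(k)}{W(k-1)}$$

to the integral. Summing over $k\le K(\epsilon)$ bounds the integral by $\ln W(K(\epsilon))/(2c_0)$. Taking logarithms in $\epsilon^2\ge c_0\rho^{2K(\epsilon)}W(K(\epsilon))$ now gives (6).

*Part (ii).* Since $m(k)\to0$, we may fix a routine from Lemma 3 with $\theta=1/4$. Denote its constant by $H_0$.

Take any $q\in(\rho,1)$. For a large enough integer $J=J(q)$ and small $\epsilon$, the protocol (4) reaches a common point with mean error at most $4^J\epsilon$ using at most $\epsilon^{-2}$ calls. Follow it by $J$ stages of the fixed routine, with $M=\lceil4^{j-J}\epsilon^{-2}\rceil$ in stage $j$.

By (2), the final error is at most $(1+2H_0)\epsilon$. For small $\epsilon$, the total number of calls is at most $(1+3H_0)\epsilon^{-2}$. The number of rounds is at most $\ln(1/\epsilon)/\ln(1/q)$ plus a constant depending on $q$. Since $H_0$ does not depend on $q$, we can rescale $\epsilon$ and let $q$ decrease to $\rho$ sufficiently slowly.

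*Part (iii).* Extend $A$ by $A(s)=A(1)$ for $s>1$. Starting from $s_{-1}=\sqrt{C_0}/\rho$, define

$$S(k)=\lceil C_0A(s_{k-1})/s_{k-1}^2\rceil,\qquad s_k^2=\rho^2s_{k-1}^2+C_0/S(k).$$

Then

$$\rho^2\le s_k^2/s_{k-1}^2\le\rho^2+1/A(s_{k-1})\le(1+\rho^2)/2. \tag{7}$$

Hence $S$ is nondecreasing. Also $s_k^2=C_0\rho^{2k}W(k)$, so Theorem 2 gives $e(k)\le s_k$.

Let $k$ be the first index with $s_k\le\epsilon$. Then $S(k)\le2C_0A(\epsilon)/\epsilon^2$ and $s_k\ge\rho\epsilon$. Summing logarithms in (7) gives

$$(k+1)\ln\frac1\rho\le\ln\frac{s_{-1}}{\rho\epsilon}+\sum_{t=0}^k\frac1{2\rho^2A(s_{t-1})}.$$

By (7) and the monotonicity of $A$, each term with $t\ge1$ is at most a constant times $\int_{s_{t-1}}^{s_{t-2}}ds/(sA(s))$. These intervals have disjoint interiors and lie in $[\epsilon,s_{-1}]$. The term $t=0$ and the integral over $[1,s_{-1}]$ are bounded by constants. $\square$

**Remark 2.** If $O(s)\le A/s^2$ at every accuracy $s$, then (6) gives $K(\epsilon)\ge(1+c/A)K^*(\epsilon)-C$. A protocol tuned to $\epsilon$ escapes this loss by oversampling at coarse accuracies, where samples are cheap relative to its final budget.

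## IV. An Example

Take two agents and $\kappa=9$. Then $\rho=1/2$ and $K^*(\epsilon)=\log_2(1/\epsilon)$. With the critical budget $S(k)=4^k$, the minimax error is $\Theta(\sqrt k\,2^{-k})$. Theorems 2 and 3 give the following table as $\epsilon\to0$. The last row uses a constant budget of order $\epsilon^{-2}$.

| Oracle complexity | Required at | Optimal number of rounds |
|---|---|---|
| $A\epsilon^{-2}$, $A$ a large constant | every $\epsilon$ | $\log_2(1/\epsilon)+\Theta(A^{-1}\ln(1/\epsilon))$ |
| $\mathcal O(\epsilon^{-2}\ln(1/\epsilon))$ | every $\epsilon$ | $\log_2(1/\epsilon)+\Theta(\ln\ln(1/\epsilon))$ |
| $\mathcal O(\epsilon^{-2}\ln^{1+a}(1/\epsilon))$, $a>0$ | every $\epsilon$ | $\log_2(1/\epsilon)+\mathcal O(1)$ |
| $\mathcal O(\epsilon^{-2})$ | one known $\epsilon$ | $\log_2(1/\epsilon)+\mathcal O(1)$ |

## V. Conclusions

The choice in [1] between the noiseless rate and the optimal oracle complexity persists for all horizon-free protocols with dimension-free guarantees. We located the threshold on every connected graph and determined the full trade-off, up to constants, on complete graphs of even order.

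Whether (3) is tight on every graph remains open. The hard instance depends on the horizon and may have very large dimension, so the fixed-dimension problem is not settled. We have not optimized the dependence of the constants on $\kappa$ or on the graph.

## Appendix

Put $\gamma=(\kappa+1)/2$ and $\beta=(\kappa-1)/2$.

### A. A Localization Lemma

To hide a problem, we must first make its nonquadratic part bounded without changing $\kappa$. We use convex envelopes, as in the extension formulas of [16].

**Lemma 5.** There is $B=B(\kappa)\ge1$ such that every $f$ satisfying Assumption 2 has an associated function $\psi$ with the following properties.

(a) The gradient $\nabla\psi$ is $1$-Lipschitz, $|\psi|\le B^2$ and $\|\nabla\psi\|\le B$. For $\|x\|\le2$, we have $f(x)-f(0)=\frac\gamma2\|x\|^2+\beta\psi(x)$.

(b) For every $\tau'>0$, a deterministic routine returns $\psi(x)$ and $\nabla\psi(x)$ within $\tau'$ at any $x$. It makes at most $Q'$ calls to an arbitrary $\tau$-oracle for $f$, all in a ball of radius $R'$. The numbers $Q',\tau,R'$ depend only on $\kappa$ and $\tau'$.

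**Proof.** *Step 1: An envelope operation.* Call $\varphi$ *regular* if $\nabla\varphi$ is $1$-Lipschitz, $\varphi(0)=0$ and $\|\nabla\varphi(0)\|\le1/\beta$. Such a function lies above each paraboloid

$$x\mapsto\varphi(x_0)+\langle\nabla\varphi(x_0),x-x_0\rangle-\tfrac12\|x-x_0\|^2.$$

Choose $C=C(\kappa)\ge1$ so that, for $\|x_0\|\le2$, all these paraboloids lie below $P_1(x)=C-\|x\|^2/4$. Let $P_2\equiv C$.

For $P\in\{P_1,P_2\}$, the functions $\Phi=\varphi+\frac12\|\cdot\|^2$ and $\Pi=P+\frac12\|\cdot\|^2$ are convex with $2$-Lipschitz gradients. The largest convex minorant of $\min(\Phi,\Pi)$ is $E(x)=\inf_{\lambda\in[0,1]}V_x(\lambda)$, where

$$V_x(\lambda)=\inf\{\lambda\Phi(y)+(1-\lambda)\Pi(z):\lambda y+(1-\lambda)z=x\}.$$

Set $T_P\varphi=E-\frac12\|\cdot\|^2$. This function is at most $\min(\varphi,P)$. It is at least every common minorant $g$ of $\varphi$ and $P$ for which $g+\frac12\|\cdot\|^2$ is convex. The paraboloids above therefore show that it is finite and equals $\varphi$ on the ball of radius $2$.

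Translating both $y$ and $z$ by $\pm h$ gives $E(x+h)+E(x-h)-2E(x)\le2\|h\|^2$. Together with convexity of $E$, this shows that $T_P\varphi$ has a $1$-Lipschitz gradient. Hence it is regular.

*Step 2: Definition of $\psi$.* Put

$$\varphi_0=\big(f-f(0)-\tfrac\gamma2\|\cdot\|^2\big)/\beta,\qquad \varphi_1=-T_{P_1}\varphi_0,\qquad \psi=-T_{P_2}\varphi_1.$$

All three functions are regular, and $\psi=\varphi_0$ on the ball of radius $2$. Since $\varphi_1(x)\ge\|x\|^2/4-C$, we have $|\psi|\le C$.

If $\|x_0\|^2\ge12C$, then $C-\frac12\|x-x_0\|^2$ lies below both $\varphi_1$ and $P_2$. Thus $\psi=-C$ outside the ball of radius $B=\sqrt{12C}$. This gives $\|\nabla\psi\|\le B$ and proves (a).

*Step 3: Evaluation.* It suffices to evaluate $T_P\varphi$ and its gradient on any fixed ball from approximate gradients of $\varphi$, and then to apply this twice. Every bound in this step is independent of $d$. Values of $\varphi$ are obtained from gradients by Riemann sums along a segment from $0$.

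The function $V_x$ is convex, being a partial minimum of a sum of perspective functions. It is bounded above by $\max(\Phi(x),\Pi(x))$ and below by $\langle\nabla\varphi(0),x\rangle$. Its infimum is therefore approximated, uniformly for $x$ in the ball, on a fixed finite grid in $(0,1)$.

For each grid value of $\lambda$, eliminating $z$ leaves a smooth strongly convex problem in $y$. Its curvature bounds depend only on $\lambda$, and its gradient at $y=x$ is bounded. Gradient descent with sufficiently accurate gradients solves it to any prescribed accuracy, in a bounded number of steps inside a bounded ball. For any $\vartheta>0$, we can thus find a feasible triple $(\lambda,y,z)$ with value at most $E(x)+\vartheta$.

The tangent plane of $E$ at $x$ lies below $\Phi$ and $\Pi$. A nonnegative function $g$ with a $2$-Lipschitz gradient satisfies $\|\nabla g\|^2\le4g$. Applying this to the two differences gives

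$$\|\lambda\nabla\Phi(y)+(1-\lambda)\nabla\Pi(z)-\nabla E(x)\|^2\le4\vartheta.$$

This supplies the gradient and proves (b). $\square$

### B. Proof of Lemma 1

Flooding implements one centralized gradient step in $D$ rounds. Hence $m(jD)\le(1-1/\kappa)^j$, which gives the upper bound.

For the lower bound we use the split chain of [5], [6], randomly rotated as in [7]. We may assume that all queries lie in a ball whose radius is independent of $d$. Indeed, any protocol can be run on the functions $\frac\gamma2\|\cdot\|^2+\beta\psi_i$ through Lemma 5(b), and their average has the same minimizer. We may also project the output onto the unit ball.

Let $h=k+2$ and $\delta'=\delta(\kappa')$. Take uniformly random orthonormal vectors $u_1,\dots,u_h$, and write $x_j=\langle u_j,x\rangle$. Define the links

$$\ell_0=(1/\kappa-x_1)^2,\qquad \ell_j=(x_j-x_{j+1})^2\quad(1\le j<h),\qquad \ell_h=(1-\delta')x_h^2.$$

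Every agent has the term $\frac12\|x\|^2$. One group of $\lfloor n/2\rfloor$ agents also has the even links, and a disjoint group of the same size has the odd links. Each link has weight $(\kappa-1)/4$. Assumption 2 holds, and the optimality equations give $x^*=\kappa^{-1}\sum_j\delta'^ju_j$.

When evaluating the link gradients, replace $x_j$ by zero whenever $|x_j|\le\tau/(\kappa\sqrt h)$. This defines a $\tau$-oracle.

Consider an ideal run that omits all links $j>t$ in phase $t$. Fix the protocol's randomness. By induction, the phase-$t$ queries of an owner of link $t$ depend only on $u_1,\dots,u_{t+1}$. Those of the other agents depend only on $u_1,\dots,u_t$. In either case, the agent's omitted links involve only later vectors, whose inner products with its queries tend to zero in probability as $d\to\infty$.

The real and ideal runs therefore agree with probability tending to one. Likewise, the output's component along $u_{k+2}$ tends to zero. Thus $m(k)\ge\delta'^{k+2}/\kappa$. $\square$

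### C. Proof of Lemma 2

Fix the protocol and a number $\vartheta\in(0,1)$.

*Step 1: Hard distributions.* Let $j,Q,\tau,R'$ be given. We claim that, in some dimension, there is a finitely supported distribution of instances with $\tau$-oracles that has the following property. Every $j$-round protocol making at most $Q$ calls per agent, all in the ball of radius $R'$, has mean error at least $m(j)-\vartheta$ at agent $1$.

Choose a dimension in which the minimax error for $(Q,\tau/3)$ exceeds $m(j)-\vartheta/3$. Inside the ball, round the queries and answers of each $\tau/3$-oracle to fixed, sufficiently fine finite nets. This produces $\tau$-oracles with only finitely many possible restrictions to the ball. A call to a rounded oracle can be simulated by one call to the original, so the minimax lower bound persists.

Restrict outputs to a finite $\vartheta/3$-net of the unit ball. A protocol then induces a stochastic matrix of fixed size, from tuples of restricted oracles to outputs. Shared randomness makes the set of these matrices convex. The error on each instance is a linear function of the matrix with uniformly bounded coefficients.

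For a bilinear payoff on a compact convex Euclidean set and another convex set, the minimum and supremum may be interchanged [17]. Apply this to the closure of the set of matrices and to the finitely supported distributions. It gives a distribution with value at least $m(j)-2\vartheta/3$. Unrestricted outputs gain at most $\vartheta/3$, which proves the claim.

*Step 2: The cost functions.* For each $t\in T$, independently draw an instance from Step 1 with $j=k-t$. The parameters $Q,\tau,R'$ are fixed in Step 3. Call this instance *block $t$*. Let $x_t^*$ be its minimizer and $\psi_{t,i}$ its functions from Lemma 5. Set

$$r_t=\frac{\sigma_t}{8\kappa},\qquad a_t=\frac{r_t}{8B}.$$

Independently draw $b\sim\mathcal N(0,I_{d_0}/(16\kappa^2d_0))$. The dimension $d_0$ is chosen last.

Let $\chi(s)$ equal $1$ for $s\le1/2$, $\sin^2(\pi s)$ for $1/2\le s\le1$, and $0$ for $s\ge1$. In the variables $v\in\mathbb R^{d_0}$ and $w=(w_t)_{t\in T}$, define

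$$f_i(v,w)=\frac\gamma2\big(\|v-b\|^2+\|w\|^2\big)+\beta\sum_{t\in T}a_t^2\,\chi\Big(\frac{\|v-b\|}{r_t}\Big)\psi_{t,i}\Big(\frac{w_t}{a_t}\Big). \tag{8}$$

As a function of $v$, the cutoff in term $t$ has gradient norm at most $2\pi\sqrt{1-\chi}/r_t$ and Hessian norm at most $2\pi^2/r_t^2$. Almost everywhere, the second derivative of that summand in a direction $(h_v,h_t)$ has absolute value at most

$$\chi\|h_t\|^2+\frac\pi2\sqrt{1-\chi}\,\|h_v\|\|h_t\|+\frac{\pi^2}{32}\|h_v\|^2\le\|h_t\|^2+\frac{3\pi^2}{32}\|h_v\|^2.$$

The terms involving $h_v$ occur only where $r_t/2<\|v-b\|<r_t$, and these annuli are disjoint. Since $3\pi^2<32$ and the gradient is locally Lipschitz, the sum in (8) has a $1$-Lipschitz gradient. Hence $f_i$ is $1$-strongly convex and $\kappa$-smooth.

All cutoffs equal one near $v=b$, so the average of the $f_i$ is minimized at $(b,(a_tx_t^*)_t)$. Moreover,

$$\|\nabla f_i(0)\|\le\kappa\|b\|+\|\nabla f_i(b,0)\|\le\kappa\|b\|+\Big(\sum_ta_t^2\Big)^{1/2}.$$

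Assumption 2 therefore holds whenever $\|b\|\le1/(2\kappa)$.

*Step 3: The oracle.* Write $\varrho=\|v-b\|$. By (8), the $v$-component of $\nabla f_i$ is $c_i(\varrho,w)(v-b)$ for a scalar $c_i\in[1,\kappa]$. The $w$-component depends on $v$ and $b$ only through $\varrho$.

Define an approximation $G_i$ by three changes to these formulas:

- Replace $\varrho$ by $\hat\varrho$, the value of $\min(\varrho,1)$ rounded up to a finite grid.
- Evaluate $\psi_{t,i}$ and $\nabla\psi_{t,i}$ by Lemma 5(b).
- Clip the resulting scalar $\hat c_i$ to $[1,\kappa]$.

The approximation is exact for $\varrho\ge1$. If $\varrho\ge r_t$, it does not use block $t$ at all.

Let $p=\vartheta/(nS(k))$. By uniform continuity and Lemma 5(a), we can choose the grid and $\tau'$ so that $\|G_i-\nabla f_i\|^2\le p\nu^2/2$ everywhere. These choices are independent of all dimensions. Lemma 5 then fixes $Q',\tau,R'$, and we take $Q=Q'S(k)$.

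At a query $x$, the oracle returns

$$G_i(x)+(\xi,0)+\frac Ip\big(\nabla f_i(x)-G_i(x)\big),$$

where $\xi\sim\mathcal N(0,\nu^2I_{d_0}/(2d_0))$ and $I\sim\mathrm{Bernoulli}(p)$ are fresh and independent. This oracle is unbiased, with variance at most $\nu^2$. Restoring unbiasedness by a rare response is a familiar device; see [18].

Let the *ideal run* be the run with every $I$ set to zero. Through phase $k$, it agrees with the real run with probability at least $1-\vartheta$.

*Step 4: Block $t$ stays hidden through phase $t$.* Condition on the blocks and on the protocol's randomness. Order the calls by phase, then by agent, then by local order.

Fix a sequence of grid values, one for each possible call. Consider the ideal run with these values substituted for $\hat\varrho$. Each response then reveals only $\hat c\,b-\xi$, where $\hat c\in[1,\kappa]$ is determined by the past. Hence the posterior of $b$ is an isotropic Gaussian. Through phase $t$, its inverse variance per coordinate is at most

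$$d_0\big(16\kappa^2+2\kappa^2nS(t)/\nu^2\big)\le\frac{d_0}{4r_t^2}.$$

Among balls of a given radius, the one centered at the mean has the largest Gaussian mass. Each query in these phases thus satisfies $\|v-b\|<r_t$ with probability at most $\mathbb P(\|Z\|^2<d_0/4)$, where $Z$ is standard Gaussian in $\mathbb R^{d_0}$. This probability tends to zero as $d_0\to\infty$.

The ideal run coincides with the run for one of the fixed sequences. The numbers of sequences, calls and blocks do not depend on $d_0$. For large $d_0$, a union bound shows that, with probability at least $1-\vartheta$, no block $t$ is used in phases $0,\dots,t$. Increasing $d_0$ if necessary, we also have $\mathbb P(\|b\|>1/(2\kappa))\le\vartheta$.

*Step 5: Reduction to the noiseless problem.* Fix $t\in T$. Modify the ideal run by deleting summand $t$ of (8) from the responses in phases $0,\dots,t$.

This modified run is a $(k-t)$-round noiseless protocol for block $t$. The agents draw $b$, the Gaussian noises and the other blocks from shared randomness. Each agent simulates phases $0,\dots,t$ of the whole network internally. They run the remaining phases with at most $Q$ calls each to their own block-$t$ oracles, all in the ball of radius $R'$.

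Let $\hat w_t$ be the corresponding component of agent $1$'s output. Applying Step 1 to the projection of $\hat w_t/a_t$ onto the unit ball gives

$$\mathbb E\min\{2,\|\hat w_t/a_t-x_t^*\|\}\ge m(k-t)-\vartheta.$$

By Steps 3 and 4, there is an event $\mathcal E$ of probability at least $1-3\vartheta$ on which the instance is admissible and all the modified runs agree with the real run. In the real run, therefore,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat w_t-a_tx_t^*\|\big]\ge a_t\big(m(k-t)-7\vartheta\big)_+.$$

Since $e(k)$ bounds the mean error on every admissible instance, Jensen's inequality for the Euclidean norm yields

$$e(k)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\|x_1(k)-x^*\|\big]\ge\Big(\sum_{t\in T}a_t^2\big(m(k-t)-7\vartheta\big)_+^2\Big)^{1/2}.$$

Letting $\vartheta\to0$ proves (1) with $c_1=(64\kappa B)^{-2}$. $\square$

### D. Proof of Lemma 3

Choose $\mu$ with $m(k)<\mu<\theta/\kappa$. There are $Q$ and $\tau$ such that, in every dimension, some $k$-round noiseless protocol has error at most $\mu$. Project its output onto the unit ball. Let $\sigma=\nu/\sqrt M$, and let $\lambda$ be a large constant.

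*Step 1: Rescaling.* Each agent averages $M$ samples at $u$ to obtain $g_i$. These vectors are flooded in $D$ rounds. Put $r=\|\bar g\|+\lambda\sigma$ and

$$\tilde f_i(y)=r^{-2}\big(f_i(u+ry)-r\langle g_i-\bar g,y\rangle\big).$$

The average of these functions is minimized at $(x^*-u)/r$. By Chebyshev's inequality, they satisfy Assumption 2 except with probability at most $n/\lambda^2$.

*Step 2: Simulation.* Run the noiseless protocol on the $\tilde f_i$. Round each query to a lattice point within distance $\tau/(2\kappa)$. Estimate the gradient there from $M$ fresh samples, reusing the answer if that point is queried again. Since $r\ge\lambda\sigma$, a new answer has sampling error above $\tau/2$ with probability at most $4/(\lambda\tau)^2$.

Imagine all lattice answers drawn in advance, with the inaccurate ones replaced by exact gradients. The result is a $\tau$-oracle independent of the protocol's randomness. Its run differs from the actual run with probability at most $4nQ/(\lambda\tau)^2$.

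*Step 3: Output.* Agent $1$ broadcasts $u^+=u+r\hat y$ in $D$ rounds, where $\hat y$ is its output. Put $\Delta=\|u-x^*\|$. We always have

$$r\le\kappa\Delta+\|\bar g-\nabla F(u)\|+\lambda\sigma,\qquad \|u^+-x^*\|\le r+\Delta.$$

Splitting according to whether Step 1 succeeds gives

$$\mathbb E\|u^+-x^*\|\le\Big(\mu+\frac{8nQ}{\lambda^2\tau^2}\Big)\big(\kappa\Delta+(1+\lambda)\sigma\big)+\frac{n(\kappa+1)}{\lambda^2}\Delta+(1+\lambda)\sigma.$$

For large $\lambda$, the coefficient of $\Delta$ is at most $\theta$. Each agent uses at most $(Q+1)M$ calls. $\square$

### E. Proof of Lemma 4

If $N<4M_0$, the claim follows from $\|y_i^*\|\le R$. Assume $N\ge4M_0$.

*Step 1: The residuals.* For a smooth strongly convex function $\phi$, SGD with a suitable harmonic step sequence has expected optimality gap at most $C(1+\phi(0)-\min\phi)/M$ after $M$ iterations. Here $C$ depends only on the curvature and variance bounds [19, Theorem 4.7].

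The gradient of subproblem $j$ at $u_j$ is $\omega(u_j+\nabla f_i(u_j)/\omega-\zeta_j)$. Consequently, for a constant $C'$,

$$\mathbb E\|\Delta_j\|^2\le\frac{C'(1+\mathbb E\|\zeta_j\|^2)}{M_j}\le\frac{C'(1+2R^2+32\,\mathbb E\|\Delta_{j-1}\|^2)}{M_j}.$$

With $M_0=\lceil C'(33+2R^2)\rceil$, induction gives $\mathbb E\|\Delta_j\|^2\le2^{j-J}$.

*Step 2: Contraction.* Let $a=u_j-x^*$ and $g=\nabla f_i(u_j)-\nabla f_i(x^*)$. The standard inequality $(\kappa+1)\langle a,g\rangle\ge\kappa\|a\|^2+\|g\|^2$ is equivalent to $\|a-g/\omega\|\le\delta\|a+g/\omega\|$. Since $g_j$ is conditionally unbiased,

$$\mathbb E\|u_j-g_j/\omega-y_i^*\|^2\le\delta^2\,\mathbb E\|u_j+g_j/\omega-z_i^*\|^2+\frac{\nu^2}{\kappa M_j}. \tag{9}$$

*Step 3: Cancellation of the bias.* By construction, $u_j+g_j/\omega=z+\Delta_j-4\Delta_{j-1}$. Since $4w_j=w_{j-1}$ and $\Delta_0=0$, the weighted residuals telescope:

$$\sum_jw_j\|u_j+g_j/\omega-z_i^*\|^2=\|z-z_i^*\|^2+2w_J\langle\Delta_J,z-z_i^*\rangle+\sum_jw_j\|\Delta_j-4\Delta_{j-1}\|^2.$$

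We have $w_j\le4^{1-j}$ and $\|z-z_i^*\|\le2R$. By Step 1, the last two terms have expectation $\mathcal O(2^{-J})$. The sum $\sum_jw_j/M_j$ has the same order. Average (9) with the weights $w_j$, use convexity of the squared norm, and note that $2^J>N/(4M_0)$. This proves the lemma. $\square$
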